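# REPRODUCIBLE LEARNING IN LARGE-SCALE GRAPHICAL MODELS OF ARBITRARY FORM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing knockoff filters for graphs work node by node and rely on Gaussianity. We construct knockoffs for the edges themselves, in $k$ heterogeneous populations whose distributions need not have any parametric form. The dimension $p$ may be exponential in a power of the sample size $n$. With one global threshold, the false discovery rate is at most $q(1+4\varepsilon)$ for every antisymmetric statistic, where $\varepsilon$ is an explicit nonasymptotic error. No condition on algorithmic stability or signal strength is needed. The main tool is a central limit theorem for one coordinate conditional on all other released coordinates, which holds even when they far outnumber the observations. Its limit on the number of scores released per node is optimal up to logarithmic factors. For Gaussian graphs of degree $d$, the error vanishes once $n$ exceeds $kd^2$ by a logarithmic factor, and the power tends to one at squared signal strength of order $(\sqrt{k\log p}+\log p)/n$.

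*Key words and phrases:* Edge knockoffs, False discovery rate, Heterogeneity, High-dimensionality, Nonparametric graphical models, Power.

## 1. Introduction

Networks in genomics and the social sciences are often estimated from discrete or otherwise non-Gaussian measurements, collected in several subpopulations. For the reported edges to be reproducible, one wants to control the false discovery rate (FDR) of Benjamini and Hochberg (1995).

One line of work thresholds a fixed test statistic for each pair of nodes (Drton and Perlman, 2007; Liu, 2013). For $k$ Gaussian populations of degree $d$, Ren et al. (2019) test a single pair when $n\gg d^2(k+\log p)^2$. Shah and Peters (2020) test a single conditional independence without a parametric model.

A second line uses knockoffs (Barber and Candès, 2015; Candès et al., 2018), whose attraction is that the guarantee holds for any importance statistic. Li and Maathuis (2021) brought knockoffs to Gaussian graphs with $n\ge2p$, and Zhou et al. (2022) to high dimensions. Zhou, Pan, Zheng and Tan, hereafter ZPZT, proposed the multiple graphical knockoff filter for the union of $k$ Gaussian graphs.

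Their paper leaves three problems open. First, its FDR theorem assumes that the output of the filter is stable under perturbations (their Condition 5), and this is not verified for any model. Second, its null signs are symmetric only within each node, so every node needs its own threshold and offset. By their constraint (2.8), any nonempty output has at least $1.02\,p/q$ edges. If the graph has at most $p/(2q)$ edges, most of such an output is false. Third, the method is Gaussian, and the authors ask for extensions to other graphical models.

All three problems would disappear if we had one score per pair, with the null scores Gaussian and independent of the rest. Li and Fithian (2021) show how to obtain this from a Gaussian estimator by adding noise, and they allow asymptotically Gaussian estimators in fixed dimension. For large graphs, joint Gaussian approximation is not available. Even a white Wishart matrix is close to Gaussian in total variation only when $n\gg p^3$ (Bubeck et al., 2016). High-dimensional central limit theorems (Chernozhukov et al., 2017) cover special classes of events, and the coupling theory of Fan et al. (2025) is verified statistic by statistic. Even for Gaussian scores, many small correlations can together make one sign predictable from the others (Zhang, 2026).

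This paper makes three contributions.

1. We show that joint approximation is unnecessary. After whitening and a symmetric censoring step, each null score is nearly Gaussian *given everything else that is released*. This yields FDR control for every antisymmetric statistic (Theorem 1). The argument also gives knockoffs for arbitrary high-dimensional means (Theorem 2).
2. We obtain edge knockoffs for nonparametric graphical models (Theorem 4). For bounded-degree Markov random fields on a fixed finite alphabet, no further assumption on the distributions is needed (Corollary 1).
3. In the Gaussian setting of ZPZT, we remove their Conditions 5, 7 and 8. We also lower the signal requirement from a diverging multiple of $k+\log p$ to a constant multiple of $\sqrt{k\log p}+\log p$ (Theorem 5).

Several ingredients are borrowed. Whitening is from Li and Fithian (2021), and the passage from single swaps to the FDR is from Barber et al. (2020). The censoring step is modeled on the sparse vector technique of differential privacy (Dwork and Roth, 2014). Hermite expansions of exchangeable pairs appear in Bonis (2020) and Fang and Koike (2023). What is new is the conditional limit theorem, and in particular Lemmas S1 and S2, which replace the dimension by the number of scores released near one edge.

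Section 2 describes the procedure and Section 3 gives its theory. Section 4 treats two classes of models, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

*Notations:* There are $M=\binom p2$ pairs of nodes, $p\ge3$, and $\ell=2\log(np)$, so that $M\le e^{\ell}$. For a pair $e=\{i,j\}$, $x_{-e}$ is $x$ without coordinates $i$ and $j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. For a vector $c$, let $|c|_s=\max_{|A|\le s}\|c_A\|$. The constant $C$ may change from line to line and is universal unless stated otherwise.

## 2. The FDR control with edge knockoffs

### 2.1 Model settings

For $1\le t\le k$, we observe $n$ i.i.d. vectors $X_1^{(t)},\dots,X_n^{(t)}$ from a distribution $P^{(t)}$ on $\mathbb R^p$. The $k$ samples are independent. A pair $e=\{i,j\}$ is *null* if coordinates $i$ and $j$ are conditionally independent given the others under every $P^{(t)}$. The remaining pairs form the union graph $E$, and

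$$\mathrm{FDR}=\mathbb E\frac{|\widehat E\setminus E|}{|\widehat E|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat E\cap E|}{|E|}.$$

An independent training sample supplies three objects, which we treat as fixed until Section 4.

* A *pilot graph* of maximum degree at most $d$. It need not contain $E$. Let $U_e$ consist of the endpoints of $e$ and their pilot neighbors. Call $f$ *adjacent* to $e$ if $f$ has an endpoint in $U_e$. This relation is symmetric and reflexive.
* *Score functions* $T_e^{(t)}(x)$, depending only on the coordinates in $U_e$. The main example is a product of two regression residuals.
* Symmetric $M\times M$ matrices $\widehat C^{(t)}$ estimating the covariance of the scores, with $\widehat C^{(t)}_{ef}=0$ unless $e$ and $f$ are adjacent.

### 2.2 Review of the knockoff threshold

Given statistics $(W_e)$ and a level $q\in(0,1)$, the knockoff+ rule of Barber and Candès (2015) selects $\widehat E=\{e:W_e\ge\hat u\}$, where

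$$\hat u=\min\Big\{u\in\{|W_e|\}\setminus\{0\}:\ \frac{1+|\{e:W_e\le-u\}|}{|\{e:W_e\ge u\}|\vee1}\le q\Big\}\tag{2.1}$$

and $\min\emptyset=\infty$. It controls the FDR if each null sign is a fair coin given the magnitudes and all other signs.

### 2.3 Edge knockoff filter

**Procedure 1.** Fix a level $\lambda\ge0$, an integer $D\ge1$, and an ordering of the pairs.

**Step 1: Construct knockoffs.** Let $\sigma_t^2=1+\max\{\lambda_{\max}(\widehat C^{(t)}),0\}$. Draw independent vectors $G^{(t)}\sim N(0,\sigma_t^2I-\widehat C^{(t)})$ and set

$$Y_e^{(t)}=\frac1{\sigma_t}\Big\{\frac1{\sqrt n}\sum_{r=1}^nT_e^{(t)}(X_r^{(t)})+G_e^{(t)}\Big\},\qquad Y_e=(Y_e^{(1)},\dots,Y_e^{(k)}).$$

For each pair draw an independent knockoff $\widetilde Y_e\sim N(0,I_k)$.

**Step 2: Censor.** Say that $e$ *passes* if $\|Y_e\|\vee\|\widetilde Y_e\|>\lambda$. Go through the pairs in order. Retain a pair if it passes and each of its endpoints lies in fewer than $D$ previously retained pairs. The output $O$ lists the retained pairs with their values $(Y_e,\widetilde Y_e)$.

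**Step 3: Calculate statistics and threshold.** Let $O^e$ be the output with $Y_e$ and $\widetilde Y_e$ exchanged. Choose any *antisymmetric* statistic $W=W(O)$: replacing $O$ by $O^e$ must negate $W_e$ and leave the other entries unchanged. Apply (2.1) once, to all pairs.

The statistic $W_e$ may use the training sample, outside knowledge, and the retained scores of all other pairs. For example, it may come from a fitted community model.

## 3. Theoretical properties

The following conditions are imposed for every $t$, with moments taken under $P^{(t)}$. Put $s=5(d+1)D$.

**Condition 1.** $|T_e^{(t)}|\le B$ for all $e$, where $B\ge1$. The covariance matrix of any $s$ or fewer scores has norm at most $\kappa B^2$, where $\kappa\ge1$.

**Condition 2.** $\sqrt n\,\mathbb E\big|\mathbb E\{T_e^{(t)}(X)\mid X_{-e}\}\big|\le\beta$ for every null $e$.

**Condition 3.** $|\widehat C^{(t)}_{ef}-\mathrm{Cov}(T_e^{(t)},T_f^{(t)})|\le\eta$ for all adjacent $e,f$.

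The covariance bound in Condition 1 always holds with $\kappa=s$. For residual products, Condition 2 is the usual bound on a product of regression errors. Condition 3 asks only for entrywise accuracy, which sample covariances provide. With a sufficiently large universal constant $C_0$, define

$$\varepsilon=C_0\sqrt{k\ell}\,\Big\{\beta+\ell^{3/2}\sqrt s\,\eta+B^3\ell^3\sqrt{\kappa s/n}\Big\}.\tag{3.1}$$

### 3.1 FDR control guarantee

**Theorem 1.** *Assume Conditions 1–3 and $\varepsilon\le1$. For every null pair $e$ and every measurable $\Psi$ with values in $[0,1]$,*

$$\mathbb E\Psi(O)+e^{-\ell}\le e^{\varepsilon}\{\mathbb E\Psi(O^e)+e^{-\ell}\}.\tag{3.2}$$

*Consequently, for every $\lambda$, every $q$ and every antisymmetric statistic,*

$$\mathrm{FDR}\le q(1+4\varepsilon).$$

The output may contain $pD/2$ pairs, far more than $n$, while $p$ enters (3.1) only through $\ell$. The idea is to condition on all columns of the data except the two in $e$. Then only the scores adjacent to $e$ depend on the remaining data. There are still at least $2p-3$ of them, but a score that fails to pass reveals very little, and only $O(s)$ passing ones are ever seen.

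The same proof applies without a graph. Consider any $M$ scores, and call $e$ null if $\sqrt n\,|\mathbb ET_e^{(t)}|\le\beta$ for all $t$. Regard all indices as adjacent, and let Step 2 retain the first $D$ that pass.

**Theorem 2.** *In this setting, put $s=3D$ and $\ell=2\log(3nM)$. Under Conditions 1 and 3 and $\varepsilon\le1$, the conclusions of Theorem 1 hold.*

This extends asymptotic whitening from fixed dimension to exponentially many hypotheses. When $B$, $\kappa$ and $k$ are bounded and $\eta\asymp\sqrt{\ell/n}$, it permits $D$ of order $n$ up to logarithms. Theorem 1 permits that many *at every node* when $d$ is bounded. The next result shows that this order cannot be improved by any construction whose signs remain correlated with the sample covariances.

**Proposition 1.** *Let $\mathbf X$ be an $n\times p$ matrix of independent fair signs, and $z=\mathbf X^\top\mathbf X/\sqrt n$. Let $\xi\in\{-1,0,1\}^M$ be any randomized function of $\mathbf X$ with at most $D$ nonzero entries at each node. Suppose that for every $e$, (3.2) holds for some $\varepsilon\le1$ with $O=\xi$ and with $O^e$ obtained by negating $\xi_e$. Then*

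$$\frac1{pD}\,\mathbb E\sum_e\xi_ez_e\le C\sqrt\ell\,\big(\varepsilon+\sqrt{n/D}\big).$$

For comparison, take $T_{ij}=x_ix_j$, $\widehat C=I$, $d=\lambda=0$, $D=p-1$ and $\xi_e=\mathrm{sign}(Y_e-\widetilde Y_e)$. The left side is then bounded below by a positive constant, while $\varepsilon\sqrt\ell\to0$ whenever $p\ell^8=o(n)$.

### 3.2 Power analysis

Let $x_k(L)>0$ solve $x-k\log(1+x/k)=2L$. Chernoff's bound gives $\mathbb P\{\chi_k^2\ge k+x_k(L)\}\le e^{-L}$, and

$$2\max(\sqrt{kL},L)\le x_k(L)\le2\sqrt{kL}+2L.$$

For power statements we fix $q$, take $d\ge1$, and use the *default choices*

$$D=2d,\qquad\lambda^2=k+x_k(L_0),\qquad L_0=\log(p/d)+\sqrt{\log(p/d)},$$

with $W_e=\mathrm{sign}(\|Y_e\|-\|\widetilde Y_e\|)\,(\|Y_e\|\vee\|\widetilde Y_e\|)$ for retained pairs and $W_e=0$ otherwise. Put $L=\log(M/|E|)$.

**Condition 4.** The graph $E$ has maximum degree at most $d=o(p)$, and $|E|\to\infty$.

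**Theorem 3.** *Assume Conditions 1–4 and $\varepsilon\to0$. Suppose that, for a fixed $\gamma>0$, all but $o(|E|)$ edges satisfy*

$$n\sum_{t=1}^k\big(\mathbb ET_e^{(t)}/\sigma_t\big)^2\ge(1+\gamma)\,x_k(L).$$

*Then $\mathrm{Power}\to1$ under the default choices.*

No lower bound on the average degree is needed, so trees, lattices and matchings are covered.

## 4. Two classes of graphical models

Here the FDR and power also average over the training sample, $q$ is fixed, $d\ge1$ and $D=2d$. If the pilot graph has degree above $d$, nothing is reported.

### 4.1 Nonparametric graphical models

Let the $P^{(t)}$ be arbitrary distributions on $[-1,1]^p$. Omitting $t$, write

$$m_{ij}=\mathbb E(X_i\mid X_{-\{i,j\}}),\qquad\theta_{ij}=\mathbb E\,\mathrm{Cov}(X_i,X_j\mid X_{-\{i,j\}}).$$

Use two training folds, each of size $n$ per population. The first gives the pilot graph and estimates $g_{ij}$ of $m_{ij}$, with values in $[-1,1]$ and depending only on the coordinates in $U_{ij}\setminus\{i,j\}$. Suppose that for a known $\delta$, with probability tending to one, the pilot degree is at most $d$ and

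$$\max_{t,i,j}\ \mathbb E\big(g^{(t)}_{ij}-m^{(t)}_{ij}\big)^2\le\delta^2.\tag{4.1}$$

Take $T_{ij}=(x_i-g_{ij})(x_j-g_{ji})$, as in Shah and Peters (2020). For adjacent pairs, let $\widehat C_{ef}$ be the sample covariance on the second fold. Set it to zero if its magnitude is at most $16\delta+C_1\sqrt{\ell/n}$, where $C_1$ is a large universal constant.

**Theorem 4.** *Suppose that $\sqrt{k\ell}\,(\sqrt n\,\delta^2+d^2\ell^3/\sqrt n)\to0$. Then $\mathrm{FDR}\le q+o(1)$, uniformly over antisymmetric statistics. If also Condition 4 holds and all but $o(|E|)$ edges satisfy*

$$n\sum_t(\theta_e^{(t)})^2\ge Cd^2(\sqrt{kL}+L),$$

*then $\mathrm{Power}\to1$ under the default choices.*

**Corollary 1.** *Fix $d$ and a finite alphabet in $[-1,1]$. Suppose that $E$ has maximum degree at most $d$, and that each $P^{(t)}$ is a distribution over this alphabet that is globally Markov with respect to $E$. If $k\ell^7=o(n)$, there is a training rule for which the hypotheses on $\delta$ in Theorem 4 hold.*

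The corollary needs no bound on interaction strengths or conditional probabilities. For an Ising model in which the absolute field and couplings at each node sum to at most $w$, an edge with coupling $J_e$ has $|\theta_e|\ge e^{-4w}|J_e|$. The power statement therefore applies at every fixed temperature.

### 4.2 Multiple Gaussian graphical models

Let $P^{(t)}=N(0,(\Omega^{(t)})^{-1})$, with the eigenvalues of $\Omega^{(t)}$ in $[1/M_1,M_1]$ for a fixed $M_1$, as in ZPZT. Train on $n_0=\lceil n/\ell\rceil$ observations per population, a vanishing fraction of the data.

Let $\widehat\Omega^{(t)}$ be the estimator of Ren et al. (2015), with off-diagonal entries of magnitude at most $\tau=\ell/\sqrt{n_0}$ set to zero. The pilot graph is the union of the supports. With $a=\ell^{1/6}$, use the debiased scores of Janková and van de Geer (2015),

$$T_{ij}(x)=a\{2\widehat\Omega_{ij}-(\widehat\Omega x)_i(\widehat\Omega x)_j\},$$

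clipped at $\pm B$ with $B=\ell^{4/3}$. Take $\widehat C_{ij,i'j'}=a^2(\widehat\Omega_{ii'}\widehat\Omega_{jj'}+\widehat\Omega_{ij'}\widehat\Omega_{ji'})$.

**Theorem 5.** *Suppose that $E$ has maximum degree at most $d$, $k\le p$, $p\to\infty$ and $kd^2\ell^{15}=o(n)$. Then $\mathrm{FDR}\le q+o(1)$, uniformly over antisymmetric statistics. If also Condition 4 holds and, for a fixed $\gamma>0$, all but $o(|E|)$ edges satisfy*

$$n\sum_t\big(\Omega_e^{(t)}/\|\Omega^{(t)}\|\big)^2\ge(1+\gamma)\,x_k(L),$$

*then $\mathrm{Power}\to1$ under the default choices.*

With the usual spectral-norm rate $d\sqrt{\log p/n}$, the FDR theorem of ZPZT needs $k^2d^2\log p=o(n)$ in addition to stability. Theorem 5 is linear in $k$, at the price of more logarithms. For $k=1$ and $\|\Omega\|\to1$, its threshold is $2\log(M/|E|)$ to first order. This is the sharp multiple testing boundary for independent Gaussian scores (Abraham et al., 2024).

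## 5. Discussion

The knockoff filter needs exchangeability only one coordinate at a time. In a graphical model this is a local property, so it survives in dimensions where joint normal approximation fails.

The results have limitations. The bound is $q(1+4\varepsilon)$ rather than exactly $q$, and its constants and logarithmic factors are not optimized. We have not studied numerical performance. Statistics see the testing sample only through $O$. Whitening costs the factor $\sigma_t$, a known feature of knockoffs (Li and Fithian, 2021). The training rule in Corollary 1 is an exhaustive search, although Procedure 1 with the default statistic takes polynomial time. Whether the factor $d^2$ in the signal condition of Theorem 4 can be removed is open.

## Supplementary Material

### S1. The record of a null pair

Fix a null pair $e$, and let $J$ be the set of pairs adjacent to $e$, including $e$. Assume Conditions 1–3 and $\varepsilon\le1$.

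*Copies.* For each observation $X_r$ of each population, form $X_r'$ by redrawing the two coordinates in $e$ from their conditional law given $X_{r,-e}$. The pairs $(X_r,X_r')$ are exchangeable and mutually independent. The vector $\Delta_r=T(X_r')-T(X_r)$ vanishes outside $J$, as does row $e$ of $\widehat C$.

*The record.* Run Step 2 twice, once pretending that $e$ passes and once pretending that it fails. Call $f\in J\setminus\{e\}$ *examined* if, when its turn comes, both of its endpoints are below the cap in at least one run. The record $\mathcal R$ consists of:

* $\widetilde Y_f$ for all $f\ne e$, and $Y_f$ for all $f\notin J$;
* for each examined $f$, whether it passes, together with $Y_f$ if it does.

The record does not involve $(Y_e,\widetilde Y_e)$, and it determines both runs. Since passing is symmetric in a score and its knockoff, there is a map $\Phi$ with

$$O=\Phi(Y_e,\widetilde Y_e,\mathcal R),\qquad O^e=\Phi(\widetilde Y_e,Y_e,\mathcal R).\tag{S.1}$$

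*A filtration.* Since $\sigma_t^2I-\widehat C^{(t)}\succeq I$, write $G^{(t)}=G'^{(t)}+N^{(t)}$ with independent Gaussian terms and $N^{(t)}\sim N(0,I)$. Put $N_f=(N_f^{(1)},\dots,N_f^{(k)})$. Let $\mathcal H$ be generated by the data, the copies, all $G'^{(t)}$, all knockoffs, and the $N_f$ with $f\notin J$. We write $\|\cdot\|_{\ell|\mathcal H}$ for the conditional $L^\ell$ norm.

Given $\mathcal H$, the event $A_f$ that $f$ passes depends only on $N_f$. Let $\pi_f=\mathbb P(A_f\mid\mathcal H)$, and let $I_f$ indicate that $f$ is examined. For $e$ itself, set $I_e=1$ and let $A_e$ be the sure event. List $J$ with $e$ first and the rest in the order of Step 2. Successively reveal $o_f=(1_{A_f},N_f1_{A_f})$ for each examined $f$.

This defines a filtration starting from $\mathcal H$, in which $I_f$ is predictable. Its last $\sigma$-field $\mathcal H^*$ determines $(Y_e,\mathcal R)$. Given $\mathcal H^*$, the $N_f$ with $f\in J$ remain independent. Each is conditioned on its own $o_f$ if $I_f=1$, and is standard normal otherwise.

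Every examined $f\neq e$ that passes is retained in at least one run, and each run retains at most $2(d+1)D$ pairs of $J$. Hence

$$\sum_{f\in J}I_f1_{A_f}\le4(d+1)D+1\le s.\tag{S.2}$$

Fix $t$. Let $H_m$ be the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_mz^mH_m(x)/m!$. For $m\ge1$ put

$$h_{f,m}=I_f\,\mathbb E\{H_m(N_f^{(t)})\mid\mathcal H,o_f\}=\mathbb E\{H_m(N_f^{(t)})\mid\mathcal H^*\}.$$

For each $m$, these are martingale differences in $f$.

### S2. Four lemmas

We use three standard inequalities, for $\ell\ge2$.

(a) Martingale differences satisfy $\|\sum d_f\|_\ell\le C\sqrt\ell\,\|\{\sum\mathbb E(d_f^2\mid\text{past})\}^{1/2}\|_\ell+C\ell\,\|\max|d_f|\|_\ell$ (Pinelis, 1994, Theorem 4.1).

(b) Nonnegative variables satisfy $\|\sum\mathbb E(z_f\mid\text{past})\|_{\ell/2}\le(\ell/2)\|\sum z_f\|_{\ell/2}$. This is the dual form of Doob's inequality (Garsia, 1973).

(c) By Gaussian hypercontractivity, $b_m:=\|H_m(N_f^{(t)})\|_{2\ell}\le(2\ell)^{m/2}\sqrt{m!}$.

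We also use two elementary bounds, valid for $0\le x\le1$ and for at most $e^\ell$ variables $z_f$:

$$x^{1-1/\ell}\le3(x+e^{-\ell}),\qquad\big\|\max_f|z_f|\big\|_\ell\le3\max_f\|z_f\|_\ell.\tag{S.3}$$

**Lemma S1.** *For predictable $c=(c_f)_{f\in J}$,*

$$\Big\|\sum_fc_fh_{f,m}\Big\|_{\ell|\mathcal H}\le C\ell\,b_m\,\big\||c|_s\big\|_{\ell|\mathcal H}.$$

*Proof.* Work conditionally on $\mathcal H$, and write $H=H_m(N_f^{(t)})$. If $\pi_f\le1/2$, then $\mathbb EH=0$ and the inequalities of Cauchy–Schwarz and Hölder give

$$\mathbb E(h_{f,m}^2\mid\text{past})=I_f\Big\{\mathbb E(H^2;A_f)+\frac{\{\mathbb E(H;A_f)\}^2}{1-\pi_f}\Big\}\le2I_f\,\mathbb E(H^2;A_f)\le2I_fb_m^2\pi_f^{1-1/\ell}.$$

If $\pi_f>1/2$, the final bound follows from $\mathbb EH^2\le b_m^2$. By (S.3) and $M\le e^\ell$, the predictable variation is at most

$$6b_m^2\Big(\sum_fc_f^2I_f\pi_f+\max_fc_f^2\Big).$$

The first sum is the compensator of $\sum_fc_f^2I_f1_{A_f}$, which is at most $|c|_s^2$ by (S.2). By (b), the first term of (a) has the required bound. For the second term, predictability and Jensen's inequality give $\|c_fh_{f,m}\|_\ell\le b_m\|c_f\|_\ell$, and (S.3) applies. ∎

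Put $u_r=\Delta_r/(2B)\in[-1,1]^J$ and $\vartheta=2B\sqrt{2\ell/n}$. Define

$$K=\sup_{\alpha\in[-1,1]^n}\Big|\frac1n\sum_r\alpha_ru_r\Big|_s,\qquad\Lambda_r=\mathbb E\Big[\exp\Big\{\frac{\langle\Delta_r,N^{(t)}\rangle}{\sqrt n}-\frac{\|\Delta_r\|^2}{2n}\Big\}\,\Big|\,\mathcal H^*\Big].$$

Because $\varepsilon\le1$ and $C_0$ is large, $\ell\vartheta\sqrt s$ is below any prescribed universal constant.

**Lemma S2.** *For every $\mathcal H$-measurable $\alpha\in[-1,1]^n$,*

$$\Big\|\frac1n\sum_r\alpha_r(\Lambda_r-1)-\frac{2B}{\sqrt n}\sum_fh_{f,1}\,\frac1n\sum_r\alpha_ru_{rf}\Big\|_{\ell|\mathcal H}\le C\ell^2\vartheta^2\sqrt s\,(K+1).$$

*Moreover, $\|K\|_\ell\le C\sqrt\kappa$.*

*Proof.* By conditional independence,

$$\Lambda_r=\prod_{f\in J}\Big\{1+\sum_{m\ge1}\frac{(2B/\sqrt n)^m}{m!}u_{rf}^mh_{f,m}\Big\}.$$

Write $\Lambda_{r,<f}$ and $\Lambda_{r,\le f}$ for the partial products. Let $\psi$ be the supremum, over $\alpha\in[-1,1]^n$ and $f'\in J$, of $\|n^{-1}\sum_r\alpha_r(\Lambda_{r,\le f'}-1)\|_{\ell|\mathcal H}$. It is finite because lognormal variables have all moments. Telescoping gives

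$$\frac1n\sum_r\alpha_r(\Lambda_{r,\le f'}-1)=\sum_{m\ge1}\frac{(2B/\sqrt n)^m}{m!}\sum_{f\le f'}(c_{f,m}+c'_{f,m})h_{f,m},\tag{S.4}$$

where

$$c_{f,m}=\frac1n\sum_r\alpha_ru_{rf}^m,\qquad c'_{f,m}=\frac1n\sum_r\alpha_ru_{rf}^m(\Lambda_{r,<f}-1).$$

Both are predictable. We have $|c_{\cdot,1}|_s\le K$ and $|c_{\cdot,m}|_s\le\sqrt s$. The weights $\alpha_ru_{rf}^m$ again lie in $[-1,1]$, so $\|c'_{f,m}\|_{\ell|\mathcal H}\le\psi$. By (S.3), $\||c'_{\cdot,m}|_s\|_{\ell|\mathcal H}\le3\sqrt s\,\psi$.

By (c), $(2B/\sqrt n)^mb_m/m!\le\vartheta^m$. Apply Lemma S1 to each term of (S.4). The term with $c_{\cdot,1}$ has norm at most $C\ell\vartheta K$. All other terms together have norm at most

$$C\ell\sqrt s\,(\vartheta^2+\vartheta\psi).\tag{S.5}$$

Thus $\psi\le C\ell\vartheta K+C\ell\vartheta\sqrt s\,(\vartheta+\psi)$. Since $C\ell\vartheta\sqrt s\le1/2$, it follows that $\psi\le C\ell\vartheta(K+1)$. Substituting this into (S.5) proves the first claim.

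For the second claim, $K=\sup_vn^{-1}\sum_r|\langle v,u_r\rangle|$, where $v$ ranges over unit vectors with at most $s$ nonzero entries. We have

$$\mathbb E\langle v,\Delta_r\rangle^2=2\,\mathbb E\,\mathrm{Var}(\langle v,T\rangle\mid X_{-e})\le2\kappa B^2.$$

Symmetrization with independent signs $\omega_r$, followed by contraction, gives

$$\mathbb EK\le\sqrt\kappa+C\sqrt s\,\mathbb E\max_f\Big|\frac1n\sum_r\omega_ru_{rf}\Big|\le\sqrt\kappa+C\sqrt{s\ell/n}.$$

Changing one $u_r$ changes $K$ by at most $\sqrt s/n$. The bounded differences inequality then gives $\|K-\mathbb EK\|_\ell\le C\sqrt{s\ell/n}$. Finally, $s\ell\le n$ because $\varepsilon\le1$. ∎

**Lemma S3.** *There are random variables $\rho_1,\dots,\rho_k$ such that*

$$\mathbb E\{Y_e^{(t)}g(Y_e,\mathcal R)-\partial_tg(Y_e,\mathcal R)\}=\mathbb E\{\rho_t\,g(Y_e,\mathcal R)\}$$

*for every bounded measurable $g$ that is smooth in its first argument with bounded gradient. They satisfy*

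$$\|\rho_t\|_\ell\le C\big\{\beta+\ell^{3/2}\sqrt s\,\eta+B^3\ell^3\sqrt{\kappa s/n}\big\}.$$

*Proof.* Fix $t$ and omit it where possible. Let $V=\sigma Y^{(t)}\in\mathbb R^M$. Write $g(Y_e,\mathcal R)=\phi(V)$, suppressing the other populations and the knockoffs. Put $b(x)=\mathbb E(T_e\mid X_{-e}=x_{-e})$ and $\mu=n^{-1/2}\sum_rb(X_r)$. Then

$$V_e=\mu+\frac1{\sqrt n}\sum_r\{T_e(X_r)-b(X_r)\}+G_e.$$

Exchanging $X_r$ and $X_r'$ negates $\Delta_r$ and moves $V$ to $V+\Delta_r/\sqrt n$. Therefore

$$\begin{aligned}\mathbb E[\{T_e(X_r)-b(X_r)\}\phi(V)]&=-\mathbb E\{\Delta_{re}\phi(V)\}\\&=\tfrac12\mathbb E[\Delta_{re}\{\phi(V+\Delta_r/\sqrt n)-\phi(V)\}]\\&=\tfrac12\mathbb E\{\Delta_{re}(\Lambda_r-1)\phi(V)\}.\end{aligned}$$

The last step shifts the Gaussian vector $N^{(t)}$ and uses that $\phi(V)$ is $\mathcal H^*$-measurable.

Next, $G_e-\sum_f(\sigma^2I-\widehat C)_{ef}N_f^{(t)}$ is uncorrelated with $G$, hence independent of it. Gaussian integration by parts gives $\mathbb E\{N_e^{(t)}\phi(V)\}=\sigma^{-1}\mathbb E\,\partial_tg$. Thus

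$$\mathbb E\{G_e\phi(V)\}=\sigma\,\mathbb E\,\partial_tg-\sum_{f\in J}\widehat C_{ef}\,\mathbb E\{h_{f,1}\phi(V)\}.$$

The identity therefore holds with

$$\sigma\rho_t=\mu+\frac1{2\sqrt n}\sum_r\Delta_{re}(\Lambda_r-1)-\sum_{f\in J}\widehat C_{ef}h_{f,1}.$$

Apply Lemma S2 with $\alpha_r=u_{re}$ and multiply by $B\sqrt n$. With $\bar C_f=(2n)^{-1}\sum_r\Delta_{re}\Delta_{rf}$, this gives

$$\Big\|\sigma\rho_t-\mu-\sum_{f\in J}(\bar C_f-\widehat C_{ef})h_{f,1}\Big\|_\ell\le CB^3\ell^3\sqrt{\kappa s/n}.$$

Now $\mathbb E\bar C_f=\mathrm{Cov}(T_e,T_f)-\mathrm{Cov}(b,T_f)$, and $|\mathrm{Cov}(b,T_f)|\le2B\beta/\sqrt n$ with $\beta\le1$. Hoeffding's inequality and Condition 3 give $\|\bar C_f-\widehat C_{ef}\|_\ell\le\eta+CB^2\sqrt{\ell/n}$. By Lemma S1 and (S.3), the sum over $f$ has norm at most $C\ell^{3/2}\sqrt s\,(\eta+B^2\sqrt{\ell/n})$.

Finally, $\mathbb Eb^2\le B\beta/\sqrt n$, so Bernstein's inequality gives $\|\mu\|_\ell\le C(\beta+B\ell/\sqrt n)$. Add these bounds and use $\sigma,B,\kappa\ge1$. ∎

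**Lemma S4.** *Let $\zeta\sim N(0,I_k)$ be independent of everything else. For every measurable $F$ with values in $[0,1]$,*

$$e^{-\varepsilon/2}\le\frac{\mathbb EF(Y_e,\mathcal R)+e^{-\ell}}{\mathbb EF(\zeta,\mathcal R)+e^{-\ell}}\le e^{\varepsilon/2}.$$

*Proof.* Both $Y_e$ and $\zeta$ have densities given $\mathcal R$. By mollification, we may assume that $F$ is smooth in its first argument with bounded derivatives. Let

$$P(\varphi)=\mathbb EF(Y_e\cos\varphi+\zeta\sin\varphi,\mathcal R),\qquad0\le\varphi\le\pi/2,$$

so that $P'=\mathbb E\langle\nabla F,\ \zeta\cos\varphi-Y_e\sin\varphi\rangle$. Lemma S3 and Gaussian integration by parts give

$$\mathbb E(Y_e^{(t)}\partial_tF)=\cos\varphi\,\mathbb E\,\partial_t^2F+\mathbb E(\rho_t\,\partial_tF),\qquad\mathbb E(\zeta_t\,\partial_tF)=\sin\varphi\,\mathbb E\,\partial_t^2F.$$

The second derivatives cancel, and one more integration by parts in $\zeta$ yields

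$$P'=-\sin\varphi\,\mathbb E\langle\rho,\nabla F\rangle=-\mathbb E\{\langle\rho,\zeta\rangle F\}.$$

By Hölder's inequality and (S.3),

$$|P'|\le\|\langle\rho,\zeta\rangle\|_\ell\,P^{1-1/\ell}\le3\sqrt{k\ell}\,\max_t\|\rho_t\|_\ell\,(P+e^{-\ell}).$$

Integrate the derivative of $\log(P+e^{-\ell})$ and take $C_0$ large. ∎

### S3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Lemma S4 to $\Psi\{\Phi(y,\widetilde Y_e,\mathcal R)\}$ and to $\Psi\{\Phi(\widetilde Y_e,y,\mathcal R)\}$, each averaged over $\widetilde Y_e$. At $y=\zeta$ their expectations agree. Together with (S.1), this proves (3.2).

The rest follows the argument of Barber et al. (2020). Let $\hat u_e$ be the threshold (2.1) computed with $|W_e|$ in place of $W_e$. Define

$$R_e^{\pm}=\frac{1\{\pm W_e\ge\hat u_e\}}{1+|\{f\ne e:W_f\le-\hat u_e\}|}.$$

If $e$ is selected, then $\hat u_e=\hat u$. Hence (2.1) bounds the false discovery proportion by $q\sum_{e\notin E}R_e^+$. The swap at $e$ turns $R_e^+$ into $R_e^-$, so (3.2) gives

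$$\mathbb ER_e^+\le e^\varepsilon\,\mathbb ER_e^-+(e^\varepsilon-1)e^{-\ell}.$$

Let $Q=\{e:W_e\le-\hat u_e\}$, and take $e,f\in Q$ with $\hat u_e\le\hat u_f$. Both $W_e$ and $W_f$ are at most $-\hat u_e$. Flipping either one gives the same counts at level $\hat u_e$, so $\hat u_f=\hat u_e$. It follows that $R_e^-\le1/|Q|$ on $Q$, and therefore $\sum_eR_e^-\le1$. Since $Me^{-\ell}\le1$,

$$\mathrm{FDR}\le q(2e^\varepsilon-1)\le q(1+4\varepsilon).\qquad∎$$

*Proof of Theorem 2.* Let $J$ contain all indices, and let $X_r'$ be an independent copy of the whole observation $X_r$. Conditioning on $X_{-e}$ is replaced by no conditioning, so $b$ is the constant $\mathbb ET_e$. The left side of (S.2) is at most $2D+1\le s$. These were the only uses of the graph, and the remaining steps are unchanged. ∎

### S4. Proof of Proposition 1

Reveal the signs of $\xi$ in order. Let $p_e^\pm$ be the conditional probability that $\xi_e=\pm1$, given all magnitudes and the earlier signs. Apply (3.2) to the event that $\xi_e$ is nonzero and takes its more likely sign. This gives

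$$\mathbb E|p_e^+-p_e^-|\le2\varepsilon\{\mathbb P(\xi_e\ne0)+e^{-\ell}\}.$$

Couple each nonzero sign optimally with a fair one. This yields $\xi^\circ$ with the same support and with independent fair signs given that support. The expected number of disagreements is at most $\varepsilon(pD/2+1)$. By Hoeffding's inequality, $\mathbb P(|z_e|>2\sqrt\ell)\le2e^{-2\ell}$. Since also $|z_e|\le\sqrt n$,

$$\mathbb E\sum_e|\xi_e-\xi^\circ_e|\,|z_e|\le C(\varepsilon pD\sqrt\ell+1).$$

View $\xi^\circ$ as a symmetric matrix with zero diagonal. Conditionally on its support, it is a Rademacher series of symmetric matrices whose squares sum to a matrix of norm at most $D$. Hence $\mathbb E\|\xi^\circ\|\le\sqrt{2D\log(2p)}$ (Tropp, 2015, Theorem 4.1.1). The matrix $z$ is positive semidefinite with trace $p\sqrt n$, so $\sum_e\xi_e^\circ z_e\le\|\xi^\circ\|\,p\sqrt n/2$. Add the two bounds and divide by $pD$. ∎

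### S5. Proof of Theorem 3

Here constants may depend on $\gamma$. Write $x=x_k(L)$ and $u^2=k+(1+\gamma/2)x$. Condition 4 gives $L\ge\log\{(p-1)/d\}\to\infty$.

The function $y\mapsto y-k\log(1+y/k)$ is convex and vanishes at zero. Hence $u^2\ge k+x_k\{(1+\gamma/2)L\}$, and in particular $u>\lambda$ eventually. Also

$$\mathbb E|\{f:W_f\le-u\}|\le M\,\mathbb P(\chi_k^2\ge u^2)\le Me^{-(1+\gamma/2)L}=o(|E|).\tag{S.6}$$

Let $e$ satisfy the signal condition, and put $\mu_e=\mathbb EY_e$, so that $\|\mu_e\|^2\ge(1+\gamma)x$. The coordinates of $Y_e$ are independent. Their variances are within $\eta$ of one, and their fourth central moments are at most $C(1+B^4/n)\le C$. Therefore

$$\mathbb E\|Y_e\|^2\ge k+\|\mu_e\|^2-k\eta,\qquad\mathrm{Var}\,\|Y_e\|^2\le C(k+\|\mu_e\|^2).$$

Since $\varepsilon\to0$, we have $k\eta=o(\sqrt k)=o(x)$. Chebyshev's inequality gives

$$\mathbb P(\|Y_e\|<u)\le C(k/x^2+1/x)\le C/L.$$

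By Lemma S4, a null pair passes with probability at most $C(e^{-L_0}+e^{-\ell})$. If $e$ passes but is not retained, one of its endpoints lies in at least $d$ passing null pairs. By Markov's inequality, this has probability at most $C(p/d)(e^{-L_0}+e^{-\ell})\to0$.

Also $\mathbb P(\|\widetilde Y_e\|\ge u)\to0$. Thus $\mathbb P(W_e\ge u)\to1$ uniformly over such edges. Combined with (S.6) and $|E|\to\infty$, this shows that the ratio in (2.1) at level $u$ tends to zero in probability. With probability tending to one, every pair with $W_e\ge u$ is then selected. ∎

### S6. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The rate condition implies $k\le n$ eventually. By Hoeffding's inequality, with probability tending to one, all sample covariances on the second fold are within $C_1\sqrt{\ell/n}$ of their targets. Work on this event and on (4.1).

We may take $B=4$, $\kappa=s\le20d^2$ and $\eta=16\delta+2C_1\sqrt{\ell/n}$. For $e=\{i,j\}$,

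$$\mathbb E(T_e\mid X_{-e})=\mathrm{Cov}(X_i,X_j\mid X_{-e})+(m_{ij}-g_{ij})(m_{ji}-g_{ji}).$$

Hence we may take $\beta=\sqrt n\,\delta^2$, and $|\mathbb ET_e-\theta_e|\le\delta^2$ for all $e$. Using $2\ell^{3/2}d\delta\le\sqrt n\,\delta^2+d^2\ell^3/\sqrt n$, we obtain $\varepsilon\to0$. Theorem 1 gives the FDR claim.

For the power, let $f=\{i,j\}$ be null and let $e$ be any pair with $i\notin U_e$. Then $(x_j-g_{ji})(T_e-\mathbb ET_e)$ does not depend on $x_i$ and is bounded by $16$. Since $f$ is null, $\mathbb E(X_i\mid X_{-i})=m_{ij}$. It follows that $|\mathrm{Cov}(T_e,T_f)|\le16\delta$, so $\widehat C_{ef}=0$.

A nonzero entry in row $e$ therefore comes from a pair inside $U_e$ or from a true edge adjacent to $e$. There are at most $Cd^2$ such entries, each bounded by $16$. Thus $\sigma_t^2\le Cd^2$. Since $\sqrt{kn}\,\delta^2\to0$, Theorem 3 applies. ∎

*Proof of Corollary 1.* Here constants depend on $d$ and the alphabet. Let $\mathcal C_{ij}$ be the class of $[-1,1]$-valued functions of at most $2d$ coordinates outside $\{i,j\}$. By the global Markov property, $m_{ij}$ depends only on the true neighbors of $i$ and $j$, so it belongs to $\mathcal C_{ij}$. The class has a uniform $1/n$-net of log-cardinality at most $C\ell$.

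The excess loss $(x_i-g)^2-(x_i-m_{ij})^2$ is bounded by $4$. Its mean is $R(g)=\mathbb E(g-m_{ij})^2$, and its second moment is at most $16R(g)$. Let $\widehat R(g)$ be its average on the first fold. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$R(g)\le2\widehat R(g)+\delta_0^2\quad\text{for all }t,i,j\text{ and }g\in\mathcal C_{ij},\qquad\delta_0^2=C\ell/n.$$

For each graph of degree at most $d$, fit $g_{ij}$ by cell means on $U_{ij}\setminus\{i,j\}$. Choose the graph that minimizes

$$\max_{t,i,j}\Big\{\widehat R(g_{ij})-\min_{g\in\mathcal C_{ij}}\widehat R(g)\Big\}.$$

This criterion is observable because the unknown $m_{ij}$ cancels. For the true graph it is at most $\delta_0^2/2$, since $\widehat R(g_{ij})\le0$ there and $\widehat R\ge-\delta_0^2/2$ on $\mathcal C_{ij}$. Also $\min_g\widehat R(g)\le0$. The chosen fits therefore satisfy $\widehat R(g_{ij})\le\delta_0^2/2$, and (4.1) holds with $\delta^2=2\delta_0^2$. The rate condition follows from $k\ell^7=o(n)$. ∎

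For the Ising remark, the conditional covariance of two spins is $8\sinh(2J_e)/Z^2$, where $Z\le4e^{2w}$ normalizes their conditional law. It has constant sign and magnitude at least $e^{-4w}|J_e|$.

### S7. Proof of Theorem 5

Here constants depend on $M_1$. We use the following result of Ren et al. (2015). Under the eigenvalue bound, for degree at most $d$ with $d^2\log p=o(n_0)$, their estimator can be tuned to have maximum entrywise error at most $C\sqrt{\log p/n_0}$, with probability $1-O(p^{-2})$.

Since $k\le p$, with probability tending to one every $\widehat\Omega^{(t)}$ is supported within the support of $\Omega^{(t)}$ and has entrywise error at most $2\tau$. Work on this event and omit $t$. Write $\Xi=\widehat\Omega-\Omega$ and $\Sigma=\Omega^{-1}$. Then $\|\Xi\|\le Cd\tau\to0$, and each row of $\Xi$ has squared norm at most $Cd\tau^2$.

The unclipped scores divided by $a$ are uniformly subexponential, and $B/a=\ell^{7/6}$. Clipping therefore changes each score by at most $e^{-\ell}$ in $L^2$, for large $\ell$. This is negligible in every bound below, so we compute with the unclipped scores.

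The covariance of $\widehat\Omega X$ is

$$\widehat\Omega\Sigma\widehat\Omega=\widehat\Omega+\Xi+\Xi\Sigma\Xi,$$

which is within $C\tau$ of $\widehat\Omega$ entrywise. By Isserlis' formula, Condition 3 holds with $\eta=Ca^2\tau$. For a symmetric matrix $A$, the matrix with entries $A_{ii'}A_{jj'}+A_{ij'}A_{ji'}$, indexed by pairs, has norm at most $\|A\|^2$. Hence $\kappa=1$ is admissible eventually, and

$$\sigma^2\le1+a^2\|\widehat\Omega\|^2=\{1+o(1)\}\,a^2\|\Omega\|^2.$$

Let $e=\{i,j\}$ be null. Then $\widehat\Omega_{ij}=0$, so $(\widehat\Omega X)_i$ and $(\widehat\Omega X)_j$ are independent given $X_{-e}$. Since $\mathbb E\{(\Omega X)_i\mid X_{-i}\}=0$, their conditional means equal those of $(\Xi X)_i$ and $(\Xi X)_j$. By Cauchy–Schwarz, Condition 2 holds with $\beta=Ca\sqrt n\,d\tau^2$.

With $\tau\le\ell^{3/2}/\sqrt n$ and $s\le20d^2$, formula (3.1) gives

$$\varepsilon\le Cd\,\ell^{15/2}\sqrt{k/n}\to0.$$

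Theorem 1 proves the FDR claim. Finally, $\mathbb ET_e/a=\Omega_e-(\Xi\Sigma\Xi)_e=\Omega_e+O(d\tau^2)$ for every pair, and $\sqrt{kn}\,d\tau^2\to0$. The signal condition of Theorem 3 thus holds eventually with $\gamma/2$ in place of $\gamma$. ∎

## References

Abraham, K., I. Castillo, and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist. 52*.

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist. 43*, 2055–2085.

Barber, R. F., E. J. Candès, and R. J. Samworth (2020). Robust inference with knockoffs. *Ann. Statist. 48*, 1409–1431.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B 57*, 289–300.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields 178*.

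Bubeck, S., J. Ding, R. Eldan, and M. Z. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms 49*.

Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B 80*, 551–577.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab. 45*.

Drton, M. and M. D. Perlman (2007). Multiple testing and error control in Gaussian graphical model selection. *Statist. Sci. 22*, 430–449.

Dwork, C. and A. Roth (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci. 9*.

Fan, Y., L. Gao, and J. Lv (2025). ARK: robust knockoffs inference with coupling. *Ann. Statist. 53*.

Fang, X. and Y. Koike (2023). From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab. 28*.

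Garsia, A. M. (1973). *Martingale Inequalities*. Benjamin.

Janková, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat. 9*.

Li, J. and M. H. Maathuis (2021). GGM knockoff filter: false discovery rate control for Gaussian graphical models. *J. R. Stat. Soc. Ser. B 83*, 534–558.

Li, X. and W. Fithian (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist. 41*, 2948–2978.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab. 22*.

Ren, Z., Y. Kang, Y. Fan, and J. Lv (2019). Tuning-free heterogeneous inference in massive networks. *J. Amer. Statist. Assoc. 114*, 1908–1925.

Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist. 43*, 991–1026.

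Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist. 48*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn. 8*.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

Zhou, J., Y. Li, Z. Zheng, and D. Li (2022). Reproducible learning in large-scale graphical models. *J. Multivariate Anal. 189*, 104934.

Zhou, J., G. Pan, Z. Zheng, and C. Tan. Reproducible learning in large-scale multiple graphical models. *Statist. Sinica*, doi:10.5705/ss.202023.0099.
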